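\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Stability Proof for Distributed Estimators of Large-Scale Interconnected Systems with Bounded Riccati Recursions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Hu et al.\ for distributed estimation of time-varying large-scale interconnected systems (LISs). The gains come from a distributed modified Riccati equation (DMRE) scaled by out-neighbor counts. The theorem states that the estimation error is exponentially stable if the system data are bounded, the measurement weights are uniformly positive definite, each subsystem is uniformly reachable, and the DMRE solution is bounded. We show that the homogeneous part of the DMRE contracts over every reachability window, and transfer this decay to the error by the Cauchy--Schwarz inequality. No stability result from Kalman filtering is used, and the original detectability assumption is not needed. Under the same conditions, the proof also gives exponential stability for in-neighbor counts, where the original time-varying result was noise-free marginal stability. For time-invariant LISs with reachable subsystems, the linear matrix inequality criterion for boundedness and the convergence of bounded DMRE solutions follow from the same contraction.
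\end{abstract}

\begin{IEEEkeywords}
Distributed estimation, interconnected systems, exponential stability, positive operators.
\end{IEEEkeywords}

\section{Introduction}
Power networks and teams of robots are typical large-scale interconnected systems (LISs), in which many subsystems are coupled through their dynamics \cite{Riverso,Feddema}. A centralized Kalman filter for such a system needs the entire model and all measurements in one place. A distributed estimator lets each subsystem work with data from its neighbors. In exchange, it loses track of the correlations between local errors, and its stability requires a separate proof.

Distributed Kalman-type estimators were developed for banded systems in \cite{Khan} and for sequential systems in \cite{Chen}, while \cite{Zhang} handles arbitrary couplings by optimizing the gains under stability constraints. Farina and Carli \cite{Farina} compensated for the missing correlations by scaling local Riccati equations with out-neighbor counts. For time-invariant, globally stabilizable systems, they showed that a stationary solution yields a stable estimator. Hu, Chen, Wang, Ho, Zhang and Yu \cite{Hu} treated time-varying LISs of arbitrary topology through a distributed modified Riccati equation (DMRE). Their main result \cite[Theorem 1]{Hu} says that, under local reachability, global detectability and uniform bounds on the data, a bounded DMRE with out-neighbor scaling gives an exponentially stable estimator.

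The proof in \cite{Hu} is the only one known to us. It follows the Lyapunov approach to the Kalman filter \cite{Deyst,AM81} and has three parts: i) Uniform detectability is transferred to the closed loop. This takes a factorization of observability matrices, a determinant estimate, and a lemma that relies on Kalman filter stability. ii) The DMRE solution is bounded below by the feedback invariance of uniform reachability. iii) A Lyapunov function is built from the inverse of that solution, and Schur complements and a case distinction show that it decays along a subsequence. In-neighbor scaling is handled by a separate Markov system argument, which in the time-varying case gives only marginal stability without noise \cite[Theorem 2]{Hu}. A recent optimization-based alternative to Riccati analysis \cite{Rawlings} concerns asymptotic stability of the centralized filter for time-invariant systems, and does not cover this setting.

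This paper replaces these arguments with one contraction estimate and one induction. For time-varying LISs with bounded matrices and noises, and under Conditions \ref{c:reach}--\ref{c:theta} below, the results are the following.
\begin{itemize}
\item The homogeneous part of the DMRE decays exponentially (Proposition \ref{p:decay}).
\item The estimator is exponentially stable with either scaling, and no detectability assumption is needed (Theorem \ref{t:main}). This contains \cite[Theorems 1 and 6]{Hu} and strengthens \cite[Theorem 2]{Hu}, confirming the decay seen in the simulations of \cite{Hu}.
\end{itemize}
The complete proof occupies Sections \ref{s:decay} and \ref{s:error}. As by-products, we obtain short proofs that the DMRE forgets its initial condition (Proposition \ref{p:forget}) and, for time-invariant LISs with reachable subsystems, of the boundedness and convergence results \cite[Theorems 4 and 5]{Hu} (Theorem \ref{t:ti}).

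The ingredients have precedents. The operator obtained by freezing the gains appears in \cite{Hu}, and such positive operators are standard for jump and stochastic systems \cite{Costa,Dragan,Sinopoli}. The idea of discarding coupling terms to exploit local reachability comes from \cite{Hu}, where the proof of Theorem 4 shows that the forced part of a stationary solution is positive definite. Proposition \ref{p:decay} is a quantitative, time-varying form of that observation. Inequality \eqref{e:factor} is analogous to the constant-factor bound for the information-form prediction step in \cite{Battistelli}. Step 1 in the proof of Theorem \ref{t:main} is the classical outer bound for a sum of ellipsoids \cite{Schweppe}, and plays the role of the covariance bounds in \cite{Farina,Hu}. The simplification comes from proving decay for the positive operator first, after which the topology enters only through a scalar recursion.

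{\em Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, and $|\mathbb{S}|$ for the cardinality of a set $\mathbb{S}$. Symmetric matrices are compared in the semidefinite order. $\mathrm{Diag}(\cdot)$ forms a block diagonal matrix, and $\star$ marks a block determined by symmetry. For a matrix sequence $X(k)$, let $\Phi_X(k,\ell)\triangleq X(k-1)\cdots X(\ell)$ if $k>\ell$, and $\Phi_X(\ell,\ell)\triangleq I$.

\section{Reachability}
Only one notion from linear systems theory is required \cite{AM81,Hu}.

\begin{definition}
The pair $\big(X(k),Y(k)\big)$ is called uniformly reachable when, for some integer $T\geq1$ and some $r>0$,
\begin{equation}\label{e:reach}
\sum_{t=\ell}^{\ell+T-1}\Phi_X(\ell+T,t+1)Y(t)Y^\top(t)\Phi_X^\top(\ell+T,t+1)\geq rI,\quad\forall\,\ell\geq0.
\end{equation}
\end{definition}

\begin{remark}\label{r:T}
Extending a window into the past only adds positive semidefinite terms to \eqref{e:reach}. Hence finitely many uniformly reachable pairs admit common constants $T$ and $r$.
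\end{remark}

\section{Problem Formulation}
The model and the estimator are those of \cite{Hu}. For $i=1,\dots,s$, subsystem $i$ obeys
\begin{equation}\label{e:lis}
x_i(k+1)=\sum_{j=1}^sA_{ij}(k)x_j(k)+w_i(k),\qquad z_i(k)=C_i(k)x_i(k)+v_i(k),
\end{equation}
with state $x_i(k)\in\mathbb{R}^{n_i}$ for $k\geq0$ and measurement $z_i(k)\in\mathbb{R}^{m_i}$ for $k\geq1$. Throughout, the matrices $A_{ij}(k)$, $C_i(k)$ and the noises $w_i(k)$, $v_i(k)$ are bounded in $k$. The sets of in-neighbors and out-neighbors are
\[
\mathbb{I}_i(k)\triangleq\{j\neq i:A_{ij}(k)\neq0\},\qquad
\mathbb{O}_i(k)\triangleq\{j\neq i:A_{ji}(k)\neq0\},
\]
and we put $\mathbb{N}_i(k)\triangleq\mathbb{I}_i(k)\cup\{i\}$.

Starting from any $\hat{x}_i(0)$, subsystem $i$ computes
\begin{equation}\label{e:est}
\begin{aligned}
\bar{x}_i(k+1)&=\sum_{j\in\mathbb{N}_i(k)}A_{ij}(k)\hat{x}_j(k),&&k\geq0,\\
\hat{x}_i(k)&=\bar{x}_i(k)+K_i(k)\big(z_i(k)-C_i(k)\bar{x}_i(k)\big),&&k\geq1.
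\end{aligned}
\end{equation}
The gains are generated from any $P_i(0)\geq0$ by the DMRE
\begin{align}
\bar{P}_i(k+1)&=\vartheta_i^2(k)\sum_{j\in\mathbb{N}_i(k)}A_{ij}(k)P_j(k)A_{ij}^\top(k)+Q_i(k),&&k\geq0,\label{e:pred}\\
K_i(k)&=\bar{P}_i(k)C_i^\top(k)\big(C_i(k)\bar{P}_i(k)C_i^\top(k)+R_i(k)\big)^{-1},&&k\geq1,\label{e:gain}\\
P_i(k)&=\bar{P}_i(k)-K_i(k)C_i(k)\bar{P}_i(k),&&k\geq1.\label{e:upd}
\end{align}
The designer chooses the weights $Q_i(k)\geq0$, $R_i(k)>0$ and the decoupling variables $\vartheta_i(k)$. Our task is to bound the errors $\hat{e}_i\triangleq x_i-\hat{x}_i$ and $\bar{e}_i\triangleq x_i-\bar{x}_i$.

\section{Stability Analysis for the Time-Varying Case}
A vector without a subsystem index is the stack of the local vectors. Likewise $A\triangleq[A_{ij}]$, while $C$, $K$, $P$, $\bar{P}$, $Q$ and $R$ are block diagonal. Set
\[
J(k)\triangleq I-K(k)C(k),\qquad F(k)\triangleq A(k)J(k),
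\]
so that $F$ has blocks $F_{ij}=A_{ij}J_j$. By \eqref{e:lis} and \eqref{e:est}, for $k\geq1$,
\begin{equation}\label{e:err}
\bar{e}(k+1)=F(k)\bar{e}(k)+w(k)-A(k)K(k)v(k),\qquad \hat{e}(k)=J(k)\bar{e}(k)-K(k)v(k).
\end{equation}
Since \eqref{e:gain} gives $J\bar{P}C^\top=KR$, the update \eqref{e:upd} has the Joseph form
\begin{equation}\label{e:joseph}
P(k)=J(k)\bar{P}(k)J^\top(k)+K(k)R(k)K^\top(k).
\end{equation}
The conditions below are numbered as in \cite{Hu}.

\begin{condition}\label{c:reach}
Each pair $\big(A_{ii}(k),\sqrt{Q_i(k)}\big)$ is uniformly reachable. We fix common constants $T$ and $r$ as in Remark \ref{r:T}.
\end{condition}

\begin{condition}\label{c:QR}
The sequences $Q(k)$, $R(k)$ and $R^{-1}(k)$ are bounded.
\end{condition}

\begin{condition}\label{c:P}
The sequence $P(k)$ is bounded.
\end{condition}

\begin{condition}\label{c:theta}
The sequences $\vartheta_i(k)$ are bounded, and $\vartheta_i^2(k)\geq\theta$ for some constant $\theta\in(0,1]$.
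\end{condition}

Under Conditions \ref{c:QR}--\ref{c:theta}, equations \eqref{e:pred} and \eqref{e:gain} show that $\bar{P}(k)$, $K(k)$ and $J(k)$ are bounded. We can then fix $p>0$ and $\kappa\geq2$ such that
\begin{equation}\label{e:const}
\bar{P}(k)\leq pI,\qquad 2p\,C(k)C^\top(k)\leq\kappa R(k),\qquad\forall\,k\geq1.
\end{equation}

\subsection{Decay of the homogeneous part of the DMRE}\label{s:decay}
For symmetric $X=\mathrm{Diag}(X_1,\dots,X_s)$, let $\mathfrak{L}_k(X)$ be the block diagonal matrix with blocks
\begin{equation}\label{e:L}
[\mathfrak{L}_k(X)]_i\triangleq\vartheta_i^2(k)\sum_{j\in\mathbb{N}_i(k)}F_{ij}(k)X_jF_{ij}^\top(k).
\end{equation}
The gains in \eqref{e:L} are those of the given DMRE solution, so $\mathfrak{L}_k$ is linear and preserves order. Write $\mathfrak{L}_{k,\ell}\triangleq\mathfrak{L}_{k-1}\circ\cdots\circ\mathfrak{L}_\ell$, with $\mathfrak{L}_{\ell,\ell}$ the identity.

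\begin{proposition}\label{p:decay}
Under Conditions \ref{c:reach}--\ref{c:theta}, there are constants $M>0$ and $0<b<1$ such that
\begin{equation}\label{e:decay}
\mathfrak{L}_{k,\ell}(I)\leq Mb^{2(k-\ell)}I,\qquad\forall\,k\geq\ell>T.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Fix $\ell\geq1$ and consider the forced part $W(k)\triangleq\bar{P}(k)-\mathfrak{L}_{k,\ell}\big(\bar{P}(\ell)\big)$ for $k\geq\ell$. Omitted time arguments equal $k$. We have $W(\ell)=0$ and, by \eqref{e:pred} and \eqref{e:joseph},
\begin{equation}\label{e:W}
W_i(k+1)=\vartheta_i^2\sum_{j\in\mathbb{N}_i}A_{ij}\big(J_jW_jJ_j^\top+K_jR_jK_j^\top\big)A_{ij}^\top+Q_i.
\end{equation}
Hence $0\leq W(k)\leq\bar{P}(k)\leq pI$. Any matrices $U,V$ and $X\geq0$ satisfy $(U+V)X(U+V)^\top\leq2UXU^\top+2VXV^\top$. Applying this to $J_i+K_iC_i=I$ and using \eqref{e:const} gives
\begin{equation}\label{e:factor}
W_i\leq2J_iW_iJ_i^\top+2K_iC_iW_iC_i^\top K_i^\top\leq\kappa\big(J_iW_iJ_i^\top+K_iR_iK_i^\top\big).
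\end{equation}
Keep only the term $j=i$ of the sum in \eqref{e:W}. With $\epsilon\triangleq\theta/\kappa<1$, inequality \eqref{e:factor} yields
\[
W_i(k+1)\geq\epsilon A_{ii}(k)W_i(k)A_{ii}^\top(k)+Q_i(k).
\]
Apart from the factor $\epsilon$, this is the recursion for the Gramian \eqref{e:reach} of subsystem $i$. After $T$ steps it gives $W(\ell+T)\geq\epsilon^{T-1}rI>gI$, where $g\triangleq\epsilon^Tr$. In particular $g<p$, and for every $\ell\geq1$,
\begin{equation}\label{e:window}
\bar{P}(\ell+T)\geq gI,\qquad
\mathfrak{L}_{\ell+T,\ell}\big(\bar{P}(\ell)\big)\leq\bar{P}(\ell+T)-gI\leq(1-g/p)\bar{P}(\ell+T).
\end{equation}

Now let $k\geq\ell>T$, so that $gI\leq\bar{P}(\ell)$. Apply \eqref{e:window} on each complete window of length $T$ between $\ell$ and $k$, and $W\geq0$ on the remaining incomplete window. This gives
\[
g\,\mathfrak{L}_{k,\ell}(I)\leq\mathfrak{L}_{k,\ell}\big(\bar{P}(\ell)\big)\leq(1-g/p)^{\lfloor(k-\ell)/T\rfloor}\bar{P}(k).
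\]
Thus \eqref{e:decay} holds with $b=(1-g/p)^{1/(2T)}$ and $M=p/(gb^{2T})$.
\end{IEEEproof}

\subsection{Stability of the estimation error}\label{s:error}
Case a) of the next theorem is \cite[Theorem 1]{Hu}, without the assumption that $\big(C(k),A(k)\big)$ is uniformly detectable.

\begin{theorem}\label{t:main}
Let the LIS \eqref{e:lis}, with bounded matrices and noises, and the estimator \eqref{e:est}--\eqref{e:upd} satisfy Conditions \ref{c:reach}--\ref{c:P}. Suppose that either
\begin{itemize}
\item[a)] $\vartheta_i^2(k)=|\mathbb{O}_i(k+1)|+1$ for all $i$ and $k$, or
\item[b)] $\vartheta_i^2(k)=|\mathbb{I}_i(k)|+1$ for all $i$ and $k$.
\end{itemize}
Then there are constants $a,c\geq0$ and $0<b<1$ such that
\begin{equation}\label{e:main}
\|\hat{e}(k)\|\leq ab^k+c,\qquad\forall\,k\geq0.
\end{equation}
If the noises vanish identically, \eqref{e:main} holds with $c=0$.
\end{theorem}

\begin{IEEEproof}
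In both cases $1\leq\vartheta_i^2(k)\leq s$, so Condition \ref{c:theta} holds and Proposition \ref{p:decay} applies. Fix $\ell>T$ and a unit vector $\eta(\ell)$. For $k\geq\ell$, let $\eta(k)\triangleq\Phi_F(k,\ell)\eta(\ell)$ and $X(k)\triangleq\mathfrak{L}_{k,\ell}(I)$, and define nonnegative scalars by
\begin{equation}\label{e:pi}
\pi_i(\ell)\triangleq\|\eta_i(\ell)\|^2,\qquad
\vartheta_i^2(k)\,\pi_i(k+1)=\sum_{j\in\mathbb{N}_i(k)}\pi_j(k).
\end{equation}

Step 1. We claim that $\eta_i(k)\eta_i^\top(k)\leq\pi_i(k)X_i(k)$ for all $i$ and $k\geq\ell$. This is clear for $k=\ell$. If it holds at time $k$, then for every $y\in\mathbb{R}^{n_i}$ the Cauchy--Schwarz inequality gives (omitted time arguments again equal $k$)
\begin{align*}
\big(y^\top\eta_i(k+1)\big)^2
&\leq\Big(\sum_{j\in\mathbb{N}_i}\sqrt{\pi_j}\,\sqrt{y^\top F_{ij}X_jF_{ij}^\top y}\Big)^2\\
&\leq\Big(\sum_{j\in\mathbb{N}_i}\pi_j\Big)\sum_{j\in\mathbb{N}_i}y^\top F_{ij}X_jF_{ij}^\top y
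=\pi_i(k+1)\,y^\top X_i(k+1)y.
\end{align*}
The claim follows by induction. Together with \eqref{e:decay}, it implies
\begin{equation}\label{e:local}
\|\eta_i(k)\|^2\leq Mb^{2(k-\ell)}\pi_i(k).
\end{equation}

Step 2. We show that $\sum_i\pi_i(k)\leq s$. In case a), let $d_j(k)\triangleq|\mathbb{O}_j(k)|+1$, which is the number of indices $i$ with $j\in\mathbb{N}_i(k)$. Summing \eqref{e:pi} over $i$ gives
\[
\sum_{i=1}^sd_i(k+1)\pi_i(k+1)=\sum_{j=1}^sd_j(k)\pi_j(k).
\]
This conserved quantity dominates $\sum_i\pi_i(k)$ and is at most $s$ at time $\ell$. In case b), each $\pi_i(k+1)$ is an average of some of the $\pi_j(k)$, so all of these scalars remain at most $1$.

Step 3. Summing \eqref{e:local} over $i$ now gives
\begin{equation}\label{e:Phi}
\|\Phi_F(k,\ell)\|\leq\sqrt{sM}\,b^{k-\ell},\qquad\forall\,k\geq\ell>T.
\end{equation}
Iterating \eqref{e:err} from time $T+1$, we obtain for $k>T$
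\[
\|\bar{e}(k)\|\leq\sqrt{sM}\Big(b^{k-T-1}\|\bar{e}(T+1)\|+\frac{\sup_{t\geq1}\|w(t)-A(t)K(t)v(t)\|}{1-b}\Big).
\]
Since $\hat{e}=J\bar{e}-Kv$ with $J$ and $K$ bounded, \eqref{e:main} holds for $k>T$, with $c=0$ when the noises vanish. Enlarging $a$ covers the finitely many times $k\leq T$.
\end{IEEEproof}

\begin{remark}
The constants $M$ and $b$ are determined by the blockwise bounds $T$, $r$, $p$ and $\kappa$ (here $\theta=1$), with no further dependence on $s$. Step 2 also shows that, in case a), the factor $s$ in \eqref{e:Phi} can be replaced by $\max_jd_j(\ell)$. In case b) it gives $\max_i\|\eta_i(k)\|\leq\sqrt{M}\,b^{k-\ell}\max_i\|\eta_i(\ell)\|$.
\end{remark}

\subsection{Dependence of the DMRE on its initial condition}
The remaining results are not needed for Theorem \ref{t:main}. They combine Proposition \ref{p:decay} with the usual comparison against a suboptimal gain \cite{Sinopoli,Hu}. For any matrices $B$ and $H$ of compatible sizes, completing the square gives, at each time $k\geq1$,
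\begin{equation}\label{e:square}
(B-HC)\bar{P}(B-HC)^\top+HRH^\top-BPB^\top=(H-BK)(C\bar{P}C^\top+R)(H-BK)^\top\geq0.
\end{equation}

\begin{proposition}\label{p:forget}
Let Conditions \ref{c:reach}, \ref{c:QR} and \ref{c:theta} hold, and let one solution $\bar{P}(k)$ of the DMRE satisfy Condition \ref{c:P}. Then every solution $\bar{P}'(k)$ satisfies Condition \ref{c:P}, and $\bar{P}'(k)-\bar{P}(k)\to0$ exponentially.
\end{proposition}

\begin{IEEEproof}
Apply \eqref{e:square} to the primed solution with $B=I$ and $H=K(k)$, and subtract \eqref{e:joseph}. This gives $P'-P\leq J(\bar{P}'-\bar{P})J^\top$, so that
\begin{equation}\label{e:diff}
\bar{P}'(k+1)-\bar{P}(k+1)\leq\mathfrak{L}_k\big(\bar{P}'(k)-\bar{P}(k)\big).
\end{equation}
By \eqref{e:decay}, $\bar{P}'(k)-\bar{P}(k)\leq\|\bar{P}'(T+1)\|Mb^{2(k-T-1)}I$ for $k>T$. Hence $P'(k)\leq\bar{P}'(k)$ is bounded. We may therefore exchange the two solutions, which gives an exponentially small lower bound as well.
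\end{IEEEproof}

\section{Stability Analysis for the Time-Invariant Case}
Let $A$, $C$, $Q$, $R$ and $\vartheta_i\neq0$ be constant, so that Conditions \ref{c:QR} and \ref{c:theta} are automatic. Put $n\triangleq\sum_in_i$, $m\triangleq\sum_im_i$ and $\mathcal{A}_i\triangleq\vartheta_iE_iA$, where $E_i\in\mathbb{R}^{n\times n}$ is the orthogonal projection onto the $i$th block. For $\mathcal{G}_1,\dots,\mathcal{G}_s\in\mathbb{R}^{n\times m}$, define on $\mathbb{R}^{n\times n}$
\[
\mathfrak{T}_{\mathcal{G}}(X)\triangleq\sum_{i=1}^s(\mathcal{A}_i-\mathcal{G}_iC)X(\mathcal{A}_i-\mathcal{G}_iC)^\top.
\]
The next theorem recovers \cite[Theorems 4 and 5]{Hu}.

\begin{theorem}\label{t:ti}
For time-invariant data with $\vartheta_i\neq0$ that satisfy Condition \ref{c:reach}, the statements below are equivalent.
\begin{itemize}
\item[1)] $P(k)$ is bounded for every initial condition.
\item[2)] $\rho(\mathfrak{T}_{\mathcal{G}})<1$ for some $\mathcal{G}_1,\dots,\mathcal{G}_s$.
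\item[3)] Some $X>0$ and $Y_1,\dots,Y_s$ satisfy the linear matrix inequality
\begin{equation}\label{e:lmi}
\begin{bmatrix}
X&[\,X\mathcal{A}_1-Y_1C,\ \dots,\ X\mathcal{A}_s-Y_sC\,]\\
\star&\mathrm{Diag}(X,\dots,X)
\end{bmatrix}>0.
\end{equation}
\end{itemize}
When they hold, the DMRE has a unique stationary solution $\bar{P}_*\geq0$. It is positive definite, every solution $\bar{P}(k)$ converges to it exponentially, and $K(k)$ converges to its gain $K_*$. If, in addition, the $\vartheta_i$ follow rule a) or b) of Theorem \ref{t:main}, then $\rho(A-K_*CA)<1$.
\end{theorem}

\begin{IEEEproof}
1) $\Longrightarrow$ 2). By \eqref{e:diff}, the DMRE preserves the order of two solutions. The solution with $P(0)=0$ has $\bar{P}(1)=Q\leq\bar{P}(2)$, so comparison with its own time shift shows that it is nondecreasing. Being bounded, it converges to a stationary solution $\bar{P}_*$. Take $\mathcal{G}_i=\mathcal{A}_iK_*$. On symmetric block diagonal matrices, $\mathfrak{T}_{\mathcal{G}}$ is then the operator \eqref{e:L} of this stationary solution. Proposition \ref{p:decay} gives $\mathfrak{T}_{\mathcal{G}}^k(I)\to0$, and Lemma \ref{l:A} in the Appendix gives 2).

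2) $\Longrightarrow$ 1). Equation \eqref{e:pred} reads $\bar{P}(k+1)=\sum_i\mathcal{A}_iP(k)\mathcal{A}_i^\top+Q$. Using \eqref{e:square} with $B=\mathcal{A}_i$ and $H=\mathcal{G}_i$, we get
\[
\bar{P}(k+1)\leq\mathfrak{T}_{\mathcal{G}}\big(\bar{P}(k)\big)+\sum_{i=1}^s\mathcal{G}_iR\mathcal{G}_i^\top+Q.
\]
Since $\mathfrak{T}_{\mathcal{G}}$ preserves order and its powers are summable, $P(k)\leq\bar{P}(k)$ is bounded.

2) $\Longleftrightarrow$ 3). Substitute $Z=X^{-1}$ and $\mathcal{G}_i=ZY_i$. Taking the Schur complement and multiplying by $Z$ on both sides shows that \eqref{e:lmi} is equivalent to $\mathfrak{T}_{\mathcal{G}}(Z)<Z$. Now apply Lemma \ref{l:A}.

Finally, $\bar{P}_*>0$ by \eqref{e:window}. Proposition \ref{p:forget} gives convergence and hence uniqueness, and $K(k)\to K_*$ by \eqref{e:gain}. Under rule a) or b), applying \eqref{e:Phi} to the stationary solution gives $\rho\big((I-K_*C)A\big)=\rho\big(A(I-K_*C)\big)\leq b<1$.
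\end{IEEEproof}

\section{Example}
Proposition \ref{p:decay} holds for all decoupling variables that satisfy Condition \ref{c:theta}, but the conclusion of Theorem \ref{t:main} does not. Take $s$ scalar subsystems with $A_{ij}=\alpha>0$ for all $i,j$, and with $C_i=\sigma>0$, $Q_i=R_i=1$, $P_i(0)=0$ and $\vartheta_i=\vartheta>0$. Both rules of Theorem \ref{t:main} prescribe $\vartheta^2=s$.

Suppose instead that $\vartheta^2<s$, and choose $1/s<\alpha<1/(\vartheta\sqrt{s})$. The values $\bar{P}_i(k)$ do not depend on $i$ and satisfy $\bar{P}_i(k+1)\leq\vartheta^2s\alpha^2\bar{P}_i(k)+1$. They are thus bounded by $p=1/(1-\vartheta^2s\alpha^2)$ for every $\sigma$, so Conditions \ref{c:reach}--\ref{c:theta} hold. However, $F(k)$ multiplies the all-ones vector by
\[
\frac{s\alpha}{1+\sigma^2\bar{P}_i(k)}\geq\frac{s\alpha}{1+\sigma^2p},
\]
which exceeds $1$ for small $\sigma$. A noise-free error in this direction diverges, although $C$ is invertible. On the complete graph, therefore, Theorem \ref{t:main} fails for every smaller common value of $\vartheta$.

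\section{Conclusion}
Under local reachability and uniform bounds on the data, a fixed fraction of a bounded DMRE solution is generated within the most recent reachability window. Its homogeneous part must therefore decay exponentially. The Cauchy--Schwarz inequality passes this decay to the estimation error, up to scalar weights. These weights obey a conservation law under out-neighbor scaling and are averaged under in-neighbor scaling. This proves the main theorem of \cite{Hu} without its detectability assumption and extends it to the second scaling. The same contraction yields the boundedness criterion and the convergence result for time-invariant systems.

\section*{Appendix}
\renewcommand{\thelemma}{A\arabic{lemma}}
The following standard fact (see, e.g., \cite{Costa}) is used only in Theorem \ref{t:ti}.

\begin{lemma}\label{l:A}
For $\mathfrak{T}(X)=\sum_{i=1}^sB_iXB_i^\top$ on $\mathbb{R}^{n\times n}$, these statements are equivalent: i) $\rho(\mathfrak{T})<1$; ii) $\mathfrak{T}(Z)<Z$ for some $Z>0$; iii) $\mathfrak{T}^k(I)\to0$.
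\end{lemma}

\begin{IEEEproof}
Given i), the matrix $Z=\sum_{k\geq0}\mathfrak{T}^k(I)\geq I$ satisfies $\mathfrak{T}(Z)=Z-I$, which gives ii). Given ii), we have $\mathfrak{T}(Z)\leq\gamma Z$ for some $\gamma\in(0,1)$, so $0\leq\mathfrak{T}^k(I)\leq\|Z^{-1}\|\gamma^kZ$, which gives iii). Finally, write $\mathfrak{T}^k(X)=\sum_jD_jXD_j^\top$, where the $D_j$ are the products of $k$ of the $B_i$. For unit vectors $u$ and $y$, the Cauchy--Schwarz inequality gives
\[
|u^\top\mathfrak{T}^k(X)y|\leq\|X\|\sum_j\|D_j^\top u\|\,\|D_j^\top y\|\leq\|X\|\,\|\mathfrak{T}^k(I)\|.
\]
Thus iii) implies $\mathfrak{T}^k\to0$, and hence i).
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Riverso}
S.~Riverso and G.~Ferrari-Trecate, ``Hycon2 benchmark: Power network system,'' arXiv:1207.2000, 2012.

\bibitem{Feddema}
J.~Feddema, C.~Lewis, and D.~Schoenwald, ``Decentralized control of cooperative robotic vehicles: Theory and application,'' {\em IEEE Trans. Robot. Autom.}, vol.~18, no.~5, pp.~852--864, 2002.

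\bibitem{Khan}
U.~A. Khan and J.~M.~F. Moura, ``Distributing the Kalman filter for large-scale systems,'' {\em IEEE Trans. Signal Process.}, vol.~56, no.~10, pp.~4919--4935, 2008.

\bibitem{Chen}
B.~Chen, G.~Hu, D.~W.~C. Ho, and L.~Yu, ``Distributed Kalman filtering for time-varying discrete sequential systems,'' {\em Automatica}, vol.~99, pp.~228--236, 2019.

\bibitem{Zhang}
Y.~Zhang, B.~Chen, L.~Yu, and D.~W.~C. Ho, ``Distributed estimation for interconnected systems with arbitrary coupling structures,'' {\em IEEE Trans. Netw. Sci. Eng.}, vol.~11, no.~4, pp.~3667--3677, 2024.

\bibitem{Farina}
M.~Farina and R.~Carli, ``Partition-based distributed Kalman filter with plug and play features,'' {\em IEEE Trans. Control Netw. Syst.}, vol.~5, no.~1, pp.~560--570, 2018.

\bibitem{Hu}
Z.~Hu, B.~Chen, J.~Wang, D.~W.~C. Ho, W.-A. Zhang, and L.~Yu, ``Stability analysis of distributed estimators for large-scale interconnected systems: Time-varying and time-invariant cases,'' arXiv:2411.06380, 2024.

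\bibitem{Deyst}
J.~Deyst and C.~Price, ``Conditions for asymptotic stability of the discrete minimum-variance linear estimator,'' {\em IEEE Trans. Autom. Control}, vol.~13, no.~6, pp.~702--705, 1968.

\bibitem{AM81}
B.~D.~O. Anderson and J.~B. Moore, ``Detectability and stabilizability of time-varying discrete-time linear systems,'' {\em SIAM J. Control Optim.}, vol.~19, no.~1, pp.~20--32, 1981.

\bibitem{Rawlings}
J.~B. Rawlings, T.~Quah, and M.~A. M\"uller, ``On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: An optimization perspective,'' arXiv:2609.18925, 2026.

\bibitem{Costa}
O.~L.~V. Costa, M.~D. Fragoso, and R.~P. Marques, {\em Discrete-Time Markov Jump Linear Systems}. Springer, 2005.

\bibitem{Dragan}
V.~Dragan, T.~Morozan, and A.-M. Stoica, {\em Mathematical Methods in Robust Control of Discrete-Time Linear Stochastic Systems}. Springer, 2010.

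\bibitem{Sinopoli}
B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~Jordan, and S.~Sastry, ``Kalman filtering with intermittent observations,'' {\em IEEE Trans. Autom. Control}, vol.~49, no.~9, pp.~1453--1464, 2004.

\bibitem{Battistelli}
G.~Battistelli and L.~Chisci, ``Kullback--Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability,'' {\em Automatica}, vol.~50, no.~3, pp.~707--718, 2014.

\bibitem{Schweppe}
F.~C. Schweppe, ``Recursive state estimation: Unknown but bounded errors and system inputs,'' {\em IEEE Trans. Autom. Control}, vol.~13, no.~1, pp.~22--28, 1968.

\end{thebibliography}
\end{document}
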